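# The Price of Deduction under Missing Information in the GUHA Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GUHA procedure tests many implications and relies on a deduction rule: consequences of accepted sentences are accepted too. We ask how much power this costs when the data items on $m$ objects are missing independently with a known probability $\varepsilon$, sentences have at most $k$ literals, and each test must keep its level. For $\varepsilon\le 1/2$ and $\varepsilon k\ge 32\log m$, the least effect detectable in all populations has the order $m^{-1/2}+\min(\varepsilon,\sqrt{\varepsilon k/m})$, against $m^{-1/2}$ without the rule. Under the same conditions, with $k$ the number of attributes, this is also the order of the minimax error of imputation for itemset probabilities. For fixed $\varepsilon>1/2$, large $m$ and $2\log^3m\le k\le m$, the order is found up to a logarithm. For sentences with empty antecedent and $k/(m\log m)\to\infty$, the conservative treatment of missing information is asymptotically optimal, including the constant.

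---

The implicational procedure of the GUHA method does not list all the sentences it accepts. It lists some, and the others follow by the despecifying–dereducing rule SpRd [3]. An extension of a quantifier to data containing the value × ("unknown") therefore fits the procedure only if SpRd remains sound for it. The conservative extension [2], [3], which demands acceptance in every completion of the data, has this property. Havránek [1] objected to its loss of power. He proposed an optimistic extension and an "unbiased" one, based on erasing objects, and proved SpRd sound for both. For the later theory see [4].

Suppose that the pollution is as benign as possible: items are lost independently, at a known rate $\varepsilon$. Two facts then stand side by side.

(i) Of the three sound extensions, only the conservative one keeps the level of the test for composite sentences (see 1.3). It can miss effects of order $\varepsilon$, however many objects are observed.

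(ii) This loss can be avoided for each single sentence. For $\varepsilon\le1/2$, the probability of a conjunction of any length can be estimated from $m$ objects with error $m^{-1/2}$, as observed by Dvir, Rao, Wigderson and Yehudayoff [5]. For $\varepsilon>1/2$, following Moitra and Saks [6], the optimal error was found by Polyanskiy, Suresh and Wu [7]; see also [8]. Up to logarithms it is $m^{-\theta/2}$, where $\theta=(1-\varepsilon)/\varepsilon$, again regardless of the length. But these estimates do not respect deduction.

Can one have the accuracy of (ii) together with the soundness of (i)? We show that for long sentences one cannot, and we measure the loss. For fixed $\varepsilon$, and in the ranges stated in the abstract, soundness acts roughly like dividing the number of objects by the maximal length of a sentence. The lower bounds hold for all procedures, including randomized ones and those that consult the entire data matrix for each sentence.

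In multiple testing, soundness is called coherence [9], [11]. It costs nothing if the familywise error is controlled [10]. Here the level is required for each sentence separately, as in [1]. With complete data soundness then again costs nothing, so the loss comes only from its combination with missing information. The closest result known to us is that of Abowd et al. [12], who show that differentially private answers to counting queries become less accurate if they must come from a nonnegatively weighted data set. They also measure the error of each query separately, and their obstruction, the bias forced by nonnegativity, is akin to ours. In our setting the noise comes from pollution, and only monotonicity is assumed.

## 1. THE CORRECTED APPROACH

**1.0.** A *population* is a probability measure $\mu$ on $\{0,1\}^n$. The data arise by drawing $m\ge2$ rows independently from $\mu$ and replacing each item by × independently with probability $\varepsilon\in(0,1)$. The empirical distribution of the unpolluted rows is denoted by $\mu_m$.

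We fix $p\in(0,1)$ and $\alpha\in(0,1/2)$. Positive constants $c,C$ depend only on $p$ and $\alpha$ unless otherwise stated. Logarithms are natural.

**1.1.** A *sentence* $s$ has the form $\varphi\to\delta$, where $\varphi$ is an elementary conjunction, $\delta$ is an elementary disjunction, and they have no common attribute. Either may be empty. We consider sentences with at most $k$ literals, $1\le k\le n$. A sentence with empty antecedent is identified with its succedent. A formula without negations is *positive*.

The rule SpRd leads from $\varphi\,\&\,\chi\to\delta$ to $\varphi\to\delta\vee\neg\chi\vee\psi$. We write $s'\vdash s$ if it leads from $s'$ to $s$. Put $\kappa=\varphi\,\&\,\neg\delta$ and regard conjunctions as sets of literals. Then

$$s'\vdash s\quad\text{iff}\quad \varphi\subseteq\varphi'\subseteq\kappa'\subseteq\kappa. \tag{1}$$

In particular, $\vdash$ is reflexive and transitive. The *excess* of $s$ is

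$$\operatorname{ex}_\mu(s)=\mu(\varphi\,\&\,\delta)-p\,\mu(\varphi)=(1-p)\mu(\varphi)-\mu(\kappa).$$

The null hypothesis $\mu(\delta\mid\varphi)\le p$ of the usual binomial implicational quantifier says that $\operatorname{ex}_\mu(s)\le0$. By (1), deduction never decreases the excess.

**1.2.** A *procedure* assigns to each data matrix, possibly at random, a set of accepted sentences.

- It is *sound* if this set is always closed under $\vdash$.
- It has *level* $\alpha$ if, for each $\mu$, each sentence with $\operatorname{ex}_\mu(s)\le0$ is accepted with probability at most $\alpha$.
- Its *resolution* is the infimum of all $d>0$ such that, for each $\mu$, each sentence with $\operatorname{ex}_\mu(s)\ge d$ is accepted with probability at least $1-\alpha$.

Let $\gamma$ be the infimum of the resolutions of sound procedures of level $\alpha$. Let $\gamma^+$ be the same quantity when the only sentences considered are positive disjunctions. Clearly $\gamma^+\le\gamma$. We shall bound $\gamma$ from above and $\gamma^+$ from below.

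**1.3. Example.** Let two attributes $A_1,A_2$ coincide and have probability $p$. After pollution, $A_1\vee A_2$ has the value 1 with probability $p(1-\varepsilon^2)$ and the value 0 with probability $(1-p)(1-\varepsilon)^2$. Erasing the remaining objects multiplies the odds by $(1+\varepsilon)/(1-\varepsilon)$. So the erasing extension of the binomial test accepts this sentence of excess 0 with probability tending to 1 as $m\to\infty$. The optimistic extension does the same.

This does not contradict 3.11 of [1]. There the pollution is independent of the columns to which the quantifier is applied, which fails for the derived column of a disjunction.

**1.4. Theorem.** *(a) If $\varepsilon\le1/2$, then*

$$\gamma\le C\Big(m^{-1/2}+\min\big(\varepsilon,\sqrt{\varepsilon k/m}\big)\Big).$$

*(b) If $\varepsilon>1/2$ and $k\le m$, then $\gamma\le C(k/m)^{\theta/2}$, where $\theta=(1-\varepsilon)/\varepsilon$.*

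**1.5.** For a conjunction $\kappa$ and a polluted row, let $N_\kappa$ be the number of literals of $\kappa$ with the value 0. If the unpolluted row falsifies $w$ literals, then $N_\kappa$ has the distribution $\mathrm{Bin}(w,1-\varepsilon)$. For a function $g$, let $\hat g(\kappa)$ be the mean of $g(N_\kappa)$ over the objects. Put

$$T(s)=(1-p)\hat g(\varphi)-\hat g(\kappa),\qquad T^*(s)=\max_{s'\vdash s}T(s'),\qquad d_0=\sqrt{\frac{\log(2/\alpha)}{2m}}.$$

**Lemma.** *Suppose that for each $\mu$ and each $\kappa$ with at most $k$ literals, with probability at least $1-\alpha/2$,*

$$\max_{\kappa'\subseteq\kappa}|\hat g(\kappa')-\mu_m(\kappa')|\le d.$$

*Then the procedure accepting $s$ iff $T^*(s)>2d+d_0$ is sound, has level $\alpha$, and has resolution at most $4d+2d_0$.*

*Proof.* Soundness follows from the transitivity of $\vdash$. On the stated event, (1) gives $|T(s')-\operatorname{ex}_{\mu_m}(s')|\le2d$ for all $s'\vdash s$. Among these sentences $s$ itself has the greatest excess, so $|T^*(s)-\operatorname{ex}_{\mu_m}(s)|\le2d$.

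Further, $\operatorname{ex}_{\mu_m}(s)$ is a mean of independent variables in $[-p,1-p]$. By Hoeffding's inequality, it deviates from $\operatorname{ex}_\mu(s)$ in a given direction by more than $d_0$ with probability at most $\alpha/2$. Both remaining claims follow. ∎

**1.6. Proof of Theorem 1.4.** (a) First take $g(u)=\mathbf 1\{u=0\}$. By (1), $T$ is already monotone under $\vdash$. It is a mean of independent variables in $[-p,1-p]$, and its bias is at most $\varepsilon$. Accepting $s$ iff $T(s)>\varepsilon+d_0$ gives level $\alpha$ and resolution at most $2\varepsilon+2d_0$. This settles the case $k\ge\varepsilon m$.

For $k<\varepsilon m$ take the function $g(u)=(-\eta)^u$ of [5], where $\eta=\varepsilon/(1-\varepsilon)\le1$. Condition on the unpolluted row. If $w=0$, then $g(N_\kappa)=1$. If $w\ge1$, then

$$\mathsf E\,g(N_\kappa)=(\varepsilon-(1-\varepsilon)\eta)^w=0,\qquad \mathsf E\,g(N_\kappa)^2=\eta^w\le2\varepsilon .$$

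Bernstein's inequality and the union bound give, for $x>0$,

$$\mathsf P\Big(\max_{\kappa'\subseteq\kappa}|\hat g(\kappa')-\mu_m(\kappa')|>2\sqrt{\varepsilon x/m}+x/m\Big)\le2^{k+1}e^{-x}. \tag{2}$$

Take $x=\log(2^{k+2}/\alpha)$. Since $k/m\le\sqrt{\varepsilon k/m}$, Lemma 1.5 applies with $d=C\sqrt{\varepsilon k/m}$.

(b) We use the following result of [7] (equations (16)–(20) and Proposition 9). For $\varepsilon>1/2$ and each integer $N\ge1$ there is a function $g$ on $\{0,\dots,k\}$ with

$$\max_{w\le k}\big|\mathsf E\,g(\mathrm{Bin}(w,1-\varepsilon))-\mathbf 1\{w=0\}\big|+N^{-1/2}\max|g|\le N^{-\theta/2}.$$

Take $N=\lfloor m/k\rfloor$ and $x$ as above. By Hoeffding's inequality, conditionally on the unpolluted rows, and the union bound, Lemma 1.5 applies with

$$d=N^{-\theta/2}\big(1+\sqrt{2Nx/m}\big)\le C(k/m)^{\theta/2}.\qquad∎$$

## 2. THE PRICE OF SOUNDNESS

**2.0.** The factor $k$ in Theorem 1.4 came from a union bound over the premises of a sentence, although no simultaneous guarantee was asked for. We now show that the factor cannot be avoided.

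**2.1. Theorem.** *(a) If $\varepsilon\le1/2$ and $\varepsilon k\ge32\log m$, then*

$$\gamma^+\ge c\Big(m^{-1/2}+\min\big(\varepsilon,\sqrt{\varepsilon k/m}\big)\Big).$$

*(b) For $\varepsilon>1/2$ there are $c>0$ and $m_0$, depending on $p,\alpha,\varepsilon$, such that for $m\ge m_0$ and $2\log^3m\le k\le m$,*

$$\gamma^+\ge c\,\frac{(k/m)^{\theta/2}}{\log(2m/k)}.$$

We shall choose at random a population and two disjunctions. The first disjunction will have the greater probability in the population. Given the data, however, it will be distributed like a part of the second. Two lemmas make this precise.

**2.2.** A *design* is a random triple $(\Lambda,\delta^0,\delta^1)$ with finitely many values. Here $\Lambda$ is a finite measure on pairs $(j,x)$, where $j$ belongs to a finite set of labels and $x\in\{0,1\}^n$, and $\delta^0,\delta^1$ are positive disjunctions with at most $k$ literals. Write $|\Lambda|$ for the total mass, and $\mu$ for the distribution of $x$ under $\Lambda/|\Lambda|$.

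Given the triple, create for each $(j,x)$ an independent Poisson number of objects with mean $\Lambda(j,x)$, and pollute their rows. Let $Y$ be the resulting multiset of labelled rows. Put $\beta=(1-2\alpha)/4$.

**Lemma.** *Let $m>2/\beta$. Suppose that for some design each of the following has probability at least $1-\beta$:*

*(A) $|\Lambda|\ge2m$, $\ \mu(\delta^0)\le p$ and $\mu(\delta^1)\ge p+d$;*

*(B) the conditional distributions of $\delta^1$ and of $\delta^0$ given $Y$ have a coupling in which $\delta^1\subseteq\delta^0$.*

*Then $\gamma^+\ge d$.*

*Proof.* Suppose that a sound procedure of level $\alpha$ has resolution less than $d$. Apply it to $m$ objects of $Y$, chosen at random without replacement and stripped of their labels. If there are fewer than $m$ objects, accept nothing.

Given a triple satisfying (A), there are too few objects with probability at most $2/m$, by Chebyshev's inequality. Otherwise the procedure receives an ordinary polluted sample from $\mu$. Hence

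$$\mathsf P(\delta^0\text{ accepted})\le\alpha+\beta,\qquad \mathsf P(\delta^1\text{ accepted})\ge1-\alpha-\beta-2/m.$$

Given $Y$, the accepted set is independent of the triple, and it is closed under adding literals. So (B) gives

$$\mathsf P(\delta^1\text{ accepted})\le\mathsf P(\delta^0\text{ accepted})+\beta.$$

Thus $4\beta=1-2\alpha\le3\beta+2/m$, a contradiction. ∎

**2.3.** For a signed measure $\nu$ on $\{0,1\}^K$, let $\bar\nu$ be its image on $\{0,\times,1\}^K$ under pollution. The zero row is denoted by $\mathbf 0$.

**Lemma.** *There is $L_0=L_0(p,\alpha)$ with the following property. Let $K,L$ be positive integers with $L_0\le L\le m$ and $K+L\le k$. Put $\ell=4m/L$ and let $0<z\le(1-p)\ell/6$. Let $\nu_0,\nu_1,\nu_2$ be nonnegative measures on $\{0,1\}^K$ such that*

*(i) $\nu_0(\mathbf 0)=0$, $\ \nu_1(\mathbf 0)=z$, $\ \nu_2(\mathbf 0)\le3z$;*

*(ii) each total mass $|\nu_i|$ is within $3z$ of $\ell$, and $|\nu_0|+|\nu_2|-2|\nu_1|\le1$;*

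*(iii) $\bar\nu_1(y)^2\le\bar\nu_0(y)\bar\nu_2(y)$ for each $y$ with at least $hK$ crosses, where $h$ satisfies $\mathsf P(\mathrm{Bin}(K,\varepsilon)<hK)\le m^{-2}$.*

*Then $\gamma^+\ge pz/(48\ell)$.*

*Proof.* We use attributes $A_1,\dots,A_K,B_1,\dots,B_L$; any others are identically 0. Let $t_1,\dots,t_L$ be independent copies of a variable $t$ taking the values $0,1,2$ with probabilities $25/32,\ 6/32,\ 1/32$.

On a label $j\ge1$, the measure $\Lambda$ is $\nu_{t_j}$ on the $A$-part, with $B_j=1$ and all other $B$'s equal to 0. The label 0 carries only the zero row, with the nonrandom mass $Z$ defined by

$$pZ=L\,\mathsf E\big[(1-p)|\nu_t|-\nu_t(\mathbf 0)/2\big].$$

We have $\ell/2\le|\nu_t|\le3\ell/2$ and $\nu_t(\mathbf 0)\le3z\le(1-p)\ell/2$. Hence $Z\ge0$ and $2m\le|\Lambda|\le6m/p$.

Both $\delta^0$ and $\delta^1$ contain all the $A$'s. The attribute $B_j$ belongs to $\delta^1$ if $t_j=1$, and to $\delta^0$ otherwise.

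*Condition (A).* We have

$$|\Lambda|\,(\mu(\delta^1)-p)=\sum_{j=1}^L\Big[(1-p)|\nu_{t_j}|-\nu_{t_j}(\mathbf 0)\mathbf 1\{t_j\ne1\}\Big]-pZ.$$

The same holds for $\delta^0$ with $\mathbf 1\{t_j=1\}$ in place of $\mathbf 1\{t_j\neq1\}$. The two expectations are $D$ and $-D$ respectively, where

$$D=L\,(6z-\nu_2(\mathbf 0))/64\ge3Lz/64.$$

Each summand lies within $6z$ of $(1-p)\ell$. By Chebyshev's inequality, both sums lie within $Lz/64$ of their expectations, except with probability at most $72\cdot64^2/L$. For large $L_0$ this gives (A) with

$$d=\frac{Lz}{32}\cdot\frac p{6m}=\frac{pz}{48\ell}.$$

*Condition (B).* Given $Y$, the $t_j$ are independent. The likelihood of $t_j=i$ is proportional to

$$P_i=e^{-|\nu_i|}\prod\bar\nu_i(y),$$

where $y$ runs over the polluted $A$-parts of the objects with label $j$.

Except with probability at most $6/(pm)$, all objects have at least $hK$ crosses in the $A$-part. In that case (ii) and (iii) give $P_1^2\le eP_0P_2$ for every label. Since $6\sqrt e<10$,

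$$6P_1\le10\sqrt{P_0P_2}\le25P_0+P_2.$$

This says that $\pi_j=\mathsf P(t_j=1\mid Y)\le1/2$. Given $Y$, the disjunction $\delta^1$ contains the $B_j$ independently with probabilities $\pi_j$, while $\delta^0$ contains them independently with probabilities $1-\pi_j\ge\pi_j$. So the required coupling exists. As $m\ge L_0$, Lemma 2.2 applies if $L_0$ is large. ∎

**2.4. Proof of Theorem 2.1 (a).** We always have $\gamma^+\ge cm^{-1/2}$. Indeed, for small $c$, even complete data cannot distinguish the probabilities $p$ and $p+cm^{-1/2}$ of one attribute with both errors at most $\alpha$. Put

$$K=\lceil k/2\rceil,\qquad L=\big\lfloor\tfrac12\min\big(k,(1-p)^2\varepsilon m\big)\big\rfloor .$$

Note that $\min(\varepsilon,\sqrt{\varepsilon k/m})=\sqrt{\varepsilon\min(k,\varepsilon m)/m}$. If $L<L_0$, this is at most $Cm^{-1/2}$ and we are done.

Let $L\ge L_0$, $\ell=4m/L$ and $z=\sqrt{\varepsilon\ell/2}$. Then $z\ge1$ and

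$$z/\ell=\sqrt{\varepsilon L/(8m)}\le(1-p)\varepsilon/4\le(1-p)/6.$$

Let $U$ be the uniform distribution on the rows with exactly one 1, and let $O$ be the unit mass at $\mathbf 0$. Take

$$\nu_0=\ell U,\qquad\nu_1=\ell U+zO,\qquad\nu_2=\ell U+(2z+1)O.$$

Conditions (i) and (ii) are immediate. For (iii) put $h=\varepsilon/2$. Chernoff's bound gives

$$\mathsf P(\mathrm{Bin}(K,\varepsilon)<hK)\le e^{-\varepsilon K/8}\le m^{-2}.$$

If $y$ contains a 1, the three values $\bar\nu_i(y)$ coincide. Otherwise let $y$ have $r\ge hK$ crosses. Up to the common factor $\varepsilon^r(1-\varepsilon)^{K-r}$, the three values are

$$v,\qquad v+z,\qquad v+2z+1,\qquad\text{where } v=\ell r/K\ge z^2.$$

Since $v(v+2z+1)-(v+z)^2=v-z^2\ge0$, condition (iii) holds. Lemma 2.3 gives $\gamma^+\ge(p/48)\sqrt{\varepsilon L/(8m)}$, as required. ∎

**2.5. Proof of Theorem 2.1 (b).** In this proof constants may depend on $\varepsilon$. The function $F$ and the geometric weights below are adapted from the lower bound for a single conjunction in [7].

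Put $K=\lceil k/2\rceil$, $L=\lfloor\min(k/2,m/C_1)\rfloor$ and $\ell=4m/L$, with a large constant $C_1$. Thus $\ell\ge4C_1$, and $\ell$ has the order $m/k$. Put

$$a=\theta\Big(\tfrac12\log\ell+\frac2{(1-\varepsilon)^2}\Big),\qquad b=1-\frac1a,\qquad F(\zeta)=\exp\Big(-a\,\frac{1+\zeta}{1-\zeta}\Big).$$

If $C_1$ and then $m_0$ are large enough, we have $L\ge L_0$ and $12\le a\le\log m$.

Let $\sigma_0=0$ and $\sigma_w=b^w/(a-1)$ for $w\ge1$; these numbers sum to 1. Let $\Delta_w$ be the Taylor coefficients of $F(b\zeta)/(2a)$. As $|F|\le1$ in the unit disc, we have

$$|\Delta_w|\le\frac{b^w}{2a}\le\frac{\sigma_w}2\ \ (w\ge1),\qquad \Delta_0=\frac{e^{-a}}{2a},\qquad0<\sum_w\Delta_w=\frac{F(b)}{2a}<\Delta_0 .$$

Throw $w$ balls independently and uniformly into $K$ cells, and write 1 in the occupied cells and 0 elsewhere. Let $U_w$ be the distribution of this row. Put $\sigma=\sum\sigma_wU_w$, $\ \Delta=\sum\Delta_wU_w$, and

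$$\nu_0=\ell\sigma,\qquad\nu_1=\ell(\sigma+\Delta),\qquad\nu_2=(\ell+1)\sigma+2\ell\Delta,\qquad z=\ell\Delta_0 .$$

These measures are nonnegative. The ratio $z/\ell$ has the order $\ell^{-\theta/2}/\log\ell$, so $1\le z\le(1-p)\ell/6$ for large $C_1$. Conditions (i) and (ii) follow.

For (iii) put $h=\varepsilon-1/a$. Since $K\ge a^2\log m$, Hoeffding's inequality gives $\mathsf P(\mathrm{Bin}(K,\varepsilon)<hK)\le m^{-2}$. We have

$$\bar\nu_0\bar\nu_2-\bar\nu_1^2=\ell\bar\sigma^2-\ell^2\bar\Delta^2.$$

So it remains to prove $|\bar\Delta(y)|\le\ell^{-1/2}\bar\sigma(y)$ when the set $R$ of crosses of $y$ satisfies $x=|R|/K\ge h$.

The number $u$ of balls outside $R$ has the distribution $\mathrm{Bin}(w,1-x)$. Given $u$, the distribution of the visible part of the row does not depend on $w$. It therefore suffices to prove $|\Delta'_u|\le\ell^{-1/2}\sigma'_u$ for all $u$, where the prime denotes this binomial thinning of a sequence. In generating functions, thinning replaces $\zeta$ by $x+(1-x)\zeta$.

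Put $q=bx$ and $\lambda=(b-q)/(1-q)$. Then $q\ge\varepsilon-2/a\ge1/3$, and

$$\sum_u\sigma'_u\zeta^u=\frac1{a-1}\Big(\frac1{(1-q)(1-\lambda\zeta)}-1\Big),\qquad\sum_u\Delta'_u\zeta^u=\frac{F(q+(1-q)\lambda\zeta)}{2a}.$$

The first formula gives $\sigma'_u\ge\lambda^u/(2a)$ for all $u\ge0$. In the open disc with centre $q$ and radius $1-q$, the real part of $(1+\zeta)/(1-\zeta)$ is at least $q/(1-q)$. Cauchy's estimate therefore gives

$$|\Delta'_u|\le\exp\Big(-\frac{aq}{1-q}\Big)\frac{\lambda^u}{2a}.$$

Finally, $q/(1-q)$ is increasing, with derivative at most $(1-\varepsilon)^{-2}$ on $[0,\varepsilon]$. Hence

$$\frac{aq}{1-q}\ge\frac a\theta-\frac2{(1-\varepsilon)^2}=\tfrac12\log\ell .$$

This proves (iii), and Lemma 2.3 gives $\gamma^+\ge c\,\ell^{-\theta/2}/\log\ell$. ∎

## 3. THE CONSERVATIVE APPROACH

**3.0.** Consider a sentence $\delta$ with empty antecedent, and let $v$ be the number of objects for which $\delta$ has the value 1 in the polluted data. The conservative extension of the binomial test accepts $\delta$ iff

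$$\mathsf P(\mathrm{Bin}(m,p)\ge v)\le\alpha. \tag{3}$$

This procedure is sound and has level $\alpha$. Each object contributes to $v$ with probability at least $(1-\varepsilon)\mu(\delta)$, and no excess is greater than $1-p$. So, for fixed $\varepsilon$, its resolution on these sentences is at most $\gamma_\infty+O(m^{-1/2})$, where

$$\gamma_\infty=\min\Big(\frac{p\varepsilon}{1-\varepsilon},\,1-p\Big).$$

For long sentences, even the constant cannot be improved.

**3.1. Theorem.** *Fix $\varepsilon\in(0,1)$. If $m\to\infty$ and $k/(m\log m)\to\infty$, then $\gamma^+\to\gamma_\infty$.*

*Proof.* By 3.0 it suffices to apply Lemma 2.2 with any fixed $d\in(0,\gamma_\infty)$. Choose $q_0,q_1\in(0,1)$ with $q_1>p+d$ and $(1-\varepsilon)q_1<q_0<p$. Then choose $\lambda\in(0,1/4)$ with

$$q_0+4\lambda<p,\qquad q_1(1-4\lambda)>p+d.$$

Take $L=\lceil5m/\lambda\rceil$ disjoint groups of $2r$ attributes each. Here $r=\lceil C_2\log m\rceil$, and the constant $C_2$ is specified below. For large $m$ we have $2rL\le k$.

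The groups are treated independently. In group $j$ choose a uniformly random $r$-subset $X_j$. The label $j$ carries the single row whose ones are exactly $X_j$. Its mass is independent of $X_j$ and equals $0$, $\lambda$ or $1$ with probabilities $\frac12$, $\frac12-2\lambda^2$ and $2\lambda^2$. The group contributes to the two disjunctions as follows.

- If the mass is 0 or 1, then $\delta^0$ receives the whole group and $\delta^1$ receives nothing.
- If the mass is $\lambda$, then $\delta^0$ receives the whole group with probability $q_0$, and otherwise the complement of $X_j$ in the group. Independently, $\delta^1$ receives one uniformly chosen element of $X_j$ with probability $q_1$, and otherwise nothing.

*Condition (A).* The expected mass of a label is at least $\lambda/2$, and the value 1 contributes at most the fraction $4\lambda$ of it. By the law of large numbers, $|\Lambda|\ge2m$ with probability tending to 1. For the same reason, $\mu(\delta^0)$ converges in probability to a limit at most $q_0+4\lambda$, and $\mu(\delta^1)$ to a limit at least $q_1(1-4\lambda)$. So (A) has probability tending to 1.

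*Condition (B).* The groups remain independent given $Y$, so we couple them separately. Let $N$ be the number of objects with label $j$. The conditional distribution of the mass of this label depends only on $N$.

If $N=0$, the mass 0 is conditionally at least as probable as the mass $\lambda$. If $N\ge2$, the same is true of the mass 1, because $2\lambda^2e^{-1}\ge\lambda^N/2$. In both cases the events "$\delta^1$ receives nothing" and "$\delta^0$ receives the whole group" each have conditional probability at least $1/2$. We couple the two distributions so that at least one of these events always occurs.

Let $N=1$. Suppose that within the group the observed row has $u$ ones and the set $R$ of crosses. We may assume that

$$q_1u/r\le q_0\qquad\text{and}\qquad|R|>r-u. \tag{4}$$

Indeed, $u$ has the distribution $\mathrm{Bin}(r,1-\varepsilon)$, and the second inequality says that at least one of the $r$ zeros was lost. So (4) fails with probability exponentially small in $r$. For large $C_2$, it holds for all labels with $N=1$ with probability tending to 1.

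Given the mass 1, the required inclusion is trivial. Given the mass $\lambda$, the set $X_j$ consists of the observed ones and a uniformly random $(r-u)$-subset of $R$. Take a uniform variable $V\in[0,1]$ and an independent uniform ordering of $R$.

- Give $\delta^0$ the whole group if $V\le q_0$. Otherwise give it the group without the observed ones and without the first $r-u$ elements of $R$.
- Give $\delta^1$ a uniformly chosen observed one if $V\le q_1u/r$, the last element of $R$ if $q_1u/r<V\le q_1$, and nothing otherwise.

Both parts have the right conditional distributions, and (4) gives the inclusion. So (B) has probability tending to 1. ∎

**3.2.** The extensions considered in [1] use only the columns of the sentence under evaluation, and they are defined for sentences of every length. For such procedures there is an exact statement.

Fix $m$. A deterministic procedure is *local* if it is defined for all finite numbers of attributes and all lengths of sentences, and its decision on $\varphi\to\delta$ is a function of the list of columns of the literals of $\varphi$ and the multiset of columns of the literals of $\delta$. Soundness and level are now required for all lengths.

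**3.3. Theorem.** *Let a local procedure be sound and have level $\alpha$ for one rate $\varepsilon\in(0,1)$.*

*(a) Each sentence keeps the level $\alpha$ if the columns of its succedent are polluted in an arbitrary data-dependent way, the antecedent being polluted as in 1.0.*

*(b) If the procedure is also invariant under permutations of objects, then every sentence with empty antecedent that it accepts is accepted by the conservative extension (3) on the same data.*

*Proof.* Let $\operatorname{ex}_\mu(\varphi\to\delta)\le0$. Let $S$ be the set of objects satisfying $\delta$ before pollution. Let $E$ be the event that some finite multiset of columns, all having ones only in $S$, is accepted as a succedent together with the polluted columns of $\varphi$. We claim that $\mathsf P(E)\le\alpha$.

Add attributes $G_1,\dots,G_r$ to the population. They are independent fair coins where $\delta$ is true, and 0 where it is false. The sentence $s_r=(\varphi\to G_1\vee\dots\vee G_r)$ has excess at most 0.

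Given $S$ and the polluted columns of $\varphi$, the polluted columns of the $G_i$ are independent and identically distributed. Every column with ones only in $S$ has positive probability. So on $E$, with conditional probability tending to 1 as $r\to\infty$, these columns contain an accepted multiset. Then $s_r$ is accepted, by locality and soundness. Hence

$$\mathsf P(E)\le\liminf_{r\to\infty}\mathsf P(s_r\text{ accepted})\le\alpha.$$

Under any pollution, the literals of $\delta$ have ones only in $S$. Acceptance of $\varphi\to\delta$ therefore implies $E$, which proves (a).

For (b), suppose that a disjunction is accepted on data in which it has the value 1 for exactly $v$ objects. Apply the claim with $\varphi$ empty and $\delta$ a single attribute of probability $p$. By permutation invariance, $E$ occurs whenever $|S|\ge v$. This gives (3). ∎

## 4. DISCUSSION

**4.1.** A common way to secure all deduction rules at once is to fill in the missing items first and evaluate sentences afterwards. By an *imputation* we mean any rule, possibly randomized, that turns the polluted data into a probability measure $\hat\mu$ on $\{0,1\}^n$. This covers single completions, averages of multiple completions, maximum likelihood estimates and Bayesian posterior means. Its *risk* is

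$$\sup_\mu\ \max_\kappa\ \mathsf E\,|\hat\mu(\kappa)-\mu(\kappa)|,$$

where $\kappa$ runs over positive conjunctions (itemsets). The maximum stands outside the expectation. For $\varepsilon\le1/2$, the estimates $\hat g(\kappa)$ with $g(u)=(-\eta)^u$ have risk at most $m^{-1/2}$ in this sense, but they need not come from a probability measure.

**4.2. Theorem.** *Let $\varepsilon\le1/2$ and $\varepsilon n\ge32\log m$. Up to absolute constant factors, the least risk of an imputation is*

$$m^{-1/2}+\min\big(\varepsilon,\sqrt{\varepsilon n/m}\big).$$

*This order is attained by a single completion of the data.*

*Proof.* Let an imputation have risk $\rho>0$. Exchanging 0 and 1, we obtain an imputation with the same risk for positive disjunctions. Accept $\delta$ iff $\hat\mu(\delta)>1/2+4\rho$. This procedure is sound. By Markov's inequality, for $p=1/2$ it has level $1/4$ and resolution at most $8\rho$. Theorem 2.1 (a) with $k=n$ gives the lower bound.

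If $n\ge\varepsilon m$, replace each × by 1. The frequency of each itemset then has bias at most $\varepsilon$ and standard deviation at most $m^{-1/2}$.

If $n<\varepsilon m$, take $g(u)=(-\eta)^u$ and choose a completion whose empirical distribution $\hat\mu$ minimizes $\max_\kappa|\hat\mu(\kappa)-\hat g(\kappa)|$. The true completion is a candidate, so

$$\max_\kappa|\hat\mu(\kappa)-\mu_m(\kappa)|\le2\max_\kappa|\hat g(\kappa)-\mu_m(\kappa)|.$$

Integrating (2) shows that the right side has expectation at most $C\sqrt{\varepsilon n/m}$. It remains to add $\mathsf E|\mu_m(\kappa)-\mu(\kappa)|\le m^{-1/2}$. ∎

**4.3.** For $\varepsilon\le1/2$, Theorems 1.4 and 2.1 distinguish three ranges of the maximal length of sentences. The lower bounds in the last two rows are proved under the condition $\varepsilon k\ge32\log m$.

| Maximal length | Order of the best sound resolution |
|---|---|
| $k\le1/\varepsilon$ | $m^{-1/2}$, as with complete data |
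| $1/\varepsilon\le k\le\varepsilon m$ | $\sqrt{\varepsilon k/m}$ |
| $k\ge\varepsilon m$ | $\varepsilon+m^{-1/2}$ |

Thus the objection of [1] to the conservative approach can be met, without giving up SpRd or the level, when $k$ is small compared with $\varepsilon m$, the expected number of missing items in one column. One lists the sentences with large $T$ and reads the others as their consequences. In the last range, no sound procedure of level $\alpha$ improves the order of the conservative resolution for disjunctions.

**4.4.** Some gaps remain. For $\varepsilon\le1/2$ and $1<\varepsilon k<32\log m$, our bounds determine $\gamma$ only up to a factor of order $\sqrt{\log m}$. For $\varepsilon>1/2$ they differ by a factor of order $\log(2m/k)$. The upper bounds use the knowledge of $\varepsilon$, while the lower bounds hold all the more if it is unknown. Finally, all the rates concern the least favourable population, and they leave room for better procedures under structural assumptions on $\mu$.
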